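\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\sK}{\mathsf K}
\newcommand{\sL}{\mathsf L}
\newcommand{\sM}{\mathsf M}
\newcommand{\one}{\mathbf 1}

\title{Critical Dimensions for Doubly Robust Kernel Matching\\ with Nonnegative Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly robust kernel matching estimates the propensity score and the outcome regressions by Nadaraya--Watson smoothing on $r$ estimated linear indices, without sample splitting. We find the largest $r$ for which it can attain Hahn's efficiency bounds for the average treatment effect (ATE) and the average treatment effect on the treated (ATT). Our main assumptions are root-$N$ consistent index coefficients, a Lipschitz index density bounded below on a compact convex support, regression functions with Lipschitz gradients, and bandwidths between $(\log^3N/N)^{1/r}$ and $1/\log N$. For nonnegative, symmetric, light-tailed Lipschitz kernels that peak at the origin, such as the Gaussian and Epanechnikov kernels, the answer is $4$. It is $5$ if, at each boundary point, the propensity score or both outcome regressions have zero gradient. For the uniform kernel the two answers are $5$ and $7$. Above each threshold we construct one smooth distribution at which all bandwidths in the range fail, including data-driven ones, and we determine the best attainable polynomial rate. The kernel matters because the leading own-observation bias cancels to all orders for the uniform kernel. Omitting each unit from its own outcome regression lets the Lipschitz kernels reach $5$ and $7$ as well.
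\end{abstract}

\section{Introduction}

Matching estimates a treatment effect by comparing units with similar covariates. Close matches become scarce as the number of covariates grows, and the resulting bias can exceed the sampling error \citep{ai}. Kernel matching \citep{hit} has the same difficulty. Two common remedies are to reduce the covariates to a few indices and to use a doubly robust estimating equation.

\citet[Appendix C.2]{ding} combine these remedies. They estimate $r$ linear indices by sliced inverse regression \citep[SIR;][]{li}. They then fit the propensity score and the outcome regressions by Nadaraya--Watson smoothing on these indices, with separate bandwidths, and insert the fits into the doubly robust formula. Every step uses the whole sample. They state that the resulting estimators attain the bounds of \citet{hahn} for fixed $r$, subject to rate conditions on the fits, but they do not determine for which $r$ this is possible. Their simulations of kernel matching find no clear winner between the Gaussian and Epanechnikov kernels.

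The usual sufficient condition for efficiency is that the product of the two $L_2$ errors be $o_p(N^{-1/2})$ \citep{dml}. The standard rate for a second-order kernel is $N^{-2/(r+4)}$, so this argument stops at $r=3$. \citet{rf} obtain weaker sufficient conditions for local polynomial fits. \citet{lh} give sufficient conditions for regression-adjusted matching, and \citet{ctl} do so for doubly robust estimation after nonlinear dimension reduction. Fitting the two regressions on separate subsamples gives efficiency when their orders of smoothness sum to more than $r/2$ \citep{nr,mbkw}. With two derivatives each, this means $r\le7$.

Less is known about necessity. The closest work we know is \citet{mm}, who give matching upper and lower bounds for wavelet-based estimators of an expected conditional covariance under several splitting schemes. The biases caused by a unit's own observation and by a random denominator have been studied for other kernel estimators by \citet{il} and \citet{cj}. The role of the boundary in nearest-neighbor matching is studied by \citet{ai} and \citet{vty}. None of these results identifies the dimension at which doubly robust kernel matching fails.

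This paper makes three contributions, under the assumptions of Section~\ref{sec:main}. First, we expand the estimators uniformly in the bandwidths, allowing the indices to be estimated from the same sample. Second, we construct a single smooth distribution at which our bias bound is attained for all bandwidths in the range considered. Together these give the exact thresholds in Table~\ref{tab}. The thresholds depend on the shape of the kernel, although all kernels considered have order two. Third, we show that a leave-one-out outcome regression gives the Gaussian and Epanechnikov kernels the reach of the uniform kernel. The lower bounds concern these estimators and are not minimax bounds.

Section~\ref{sec:not} defines the estimators. Section~\ref{sec:main} states the results, and Section~\ref{sec:end} discusses their limits. Proofs are in Appendix A.

\section{Basic Notation and the Doubly Robust Kernel-matching Estimators}
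\label{sec:not}

We observe $N$ independent copies $(Y_i,W_i,X_i)$ of $(Y,W,X)$. Here $W\in\{0,1\}$ is the treatment, $X\in\mathbb R^k$, and $Y=Y(W)$. Write $\psi_w=E\{Y(w)\}$. The ATE and ATT are
\[
\tau=\psi_1-\psi_0,\qquad \tau_t=E\{Y(1)-Y(0)\mid W=1\}=\frac{E(Y)-\psi_0}{E(W)}.
\]
Let $B^*$ be a $k\times r$ matrix of rank $r$, where $2\le r\le k$ are fixed, and let $R=B^{*\top}X$.

\begin{assumption}\label{a1}
\begin{itemize}
\item[(i)] $W\perp\{Y(0),Y(1)\}\mid X$.
\item[(ii)] $\Pr(W=1\mid X)=p(R)$ and $E\{Y(w)\mid X\}=\mu_w(R)$, with $p$ bounded away from $0$ and $1$.
\item[(iii)] $X$ is bounded. Given $X$, the errors $Y(w)-\mu_w(R)$ are sub-Gaussian with a fixed parameter.
\end{itemize}
\end{assumption}

Throughout, $\widehat B$ is any statistic satisfying
\begin{equation}\label{eq:B}
\widehat B-B^*=O_p(N^{-1/2}).
\end{equation}
It may depend on all the data, and $\widehat B=B^*$ is allowed. Put $\widehat R_i=\widehat B^\top X_i$, $p_1=p$ and $p_0=1-p$. For a kernel $K$, a propensity bandwidth $g$ and outcome bandwidths $h_0,h_1$, define
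\[
\widehat p_{w,i}=\frac{\sum_j\one(W_j=w)K\{(\widehat R_j-\widehat R_i)/g\}}{\sum_jK\{(\widehat R_j-\widehat R_i)/g\}},\qquad
\widehat\mu_{w,i}=\frac{\sum_j\one(W_j=w)K\{(\widehat R_j-\widehat R_i)/h_w\}Y_j}{\sum_j\one(W_j=w)K\{(\widehat R_j-\widehat R_i)/h_w\}}.
\]
The sums include $j=i$, and $0/0=0$. Let
\[
\widehat\psi_w=\frac1N\sum_{i=1}^N\left\{\widehat\mu_{w,i}+\frac{\one(W_i=w)}{\widehat p_{w,i}}(Y_i-\widehat\mu_{w,i})\right\},\qquad
\widehat\tau=\widehat\psi_1-\widehat\psi_0,\qquad
\widehat\tau_t=\frac{\overline Y-\widehat\psi_0}{\overline W},
\]
where bars denote sample means. After rearrangement, $\widehat\tau$ and $\widehat\tau_t$ are the estimators of \citet[Appendix C.2]{ding}.

The efficient influence functions of \citet{hahn} are
\begin{align*}
\phi&=\mu_1(R)-\mu_0(R)-\tau+\frac{W\{Y-\mu_1(R)\}}{p(R)}-\frac{(1-W)\{Y-\mu_0(R)\}}{1-p(R)},\\
\phi_t&=\frac1{E(W)}\left[\left\{1-\frac{1-W}{1-p(R)}\right\}\{Y-\mu_0(R)\}-\tau_tW\right].
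\end{align*}
We call the estimators \emph{efficient} if $\sqrt N(\widehat\tau-\tau)\xrightarrow{d}\mathcal N(0,E\phi^2)$ and $\sqrt N(\widehat\tau_t-\tau_t)\xrightarrow{d}\mathcal N(0,E\phi_t^2)$.

\section{Asymptotic Properties and Critical Dimensions}
\label{sec:main}

Let $Z$ be the component of $X$ orthogonal to the columns of $B^*$.

\begin{assumption}\label{a2}
The support $\cS$ of $R$ is compact and convex with nonempty interior.
\begin{itemize}
\item[(i)] Given $Z$, the index $R$ has a density that is bounded and Lipschitz on $\cS$, uniformly in $Z$. Its marginal density $f$ is bounded away from zero on $\cS$.
\item[(ii)] The functions $p,\mu_0,\mu_1$ have Lipschitz gradients on $\cS$.
\end{itemize}
\end{assumption}

Let $\cP_1$ be the class of distributions satisfying Assumptions~\ref{a1} and~\ref{a2}. Let $\cP_2$ be the subclass in which
\begin{equation}\label{eq:flat}
|\nabla p(x)|\,|\nabla\mu_w(x)|=0\qquad\text{for all }x\in\partial\cS\text{ and }w=0,1.
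\end{equation}
Condition \eqref{eq:flat} removes the leading boundary bias. We treat the classes $\cP_s$, $s\in\{1,2\}$, together.

The estimators do not change when $K$ is multiplied by a constant, so we take $K(0)=1$.

\begin{assumption}\label{a3}
The kernel is of one of two types.
\begin{itemize}
\item[(L)] $K$ is Lipschitz and even in each coordinate, and $0\le K(u)\le\min(1,Ce^{-|u|})$ for some $C$.
\item[(U)] $K(u)=\one(|u|\le1)$.
\end{itemize}
\end{assumption}

Type (L) includes the Gaussian kernel and the spherical and product Epanechnikov kernels. Bandwidths range over
\[
\cH_N=[\,t_N,\ 1/\log N\,],\qquad t_N=(\log^3N/N)^{1/r}.
\]
For large $N$ this interval contains $N^{-c}$ for each $0<c<1/r$. Writing $\wedge$ for minimum and $\vee$ for maximum, define
\begin{equation}\label{eq:rho}
\rho_N(h,g)=(h\wedge g)^2(h\vee g)^s+\omega_N(h,g),\qquad
\omega_N(h,g)=\begin{cases}\dfrac{h^2}{N(h\wedge g)^r}&\text{for type (L)},\\[3mm] \dfrac{(h\wedge g)^2}{Nh^r}&\text{for type (U)}.\end{cases}
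\end{equation}
The first term is the order of the smoothing bias. The second comes from using the same observations in both fits and in the final average. We call it the own-observation bias.

\begin{theorem}\label{t1}
Suppose that the distribution belongs to $\cP_s$, and that \eqref{eq:B} and Assumption~\ref{a3} hold. There are nonrandom functions $\Delta_0,\Delta_1$ on $\cH_N^2$, depending on $N$, with $|\Delta_w(h,g)|\le C\rho_N(h,g)$ for large $N$, such that, uniformly over $g,h_0,h_1\in\cH_N$,
\begin{itemize}
\item[(i)] $\displaystyle\widehat\tau-\tau=\frac1N\sum_{i=1}^N\phi_i+\Delta_1(h_1,g)-\Delta_0(h_0,g)+o_p(N^{-1/2})$;
\item[(ii)] $\displaystyle\widehat\tau_t-\tau_t=\frac1N\sum_{i=1}^N\phi_{t,i}-\frac{\Delta_0(h_0,g)}{\overline W}+o_p(N^{-1/2})$.
\end{itemize}
\end{theorem}

An upper bound leaves open the possibility that well-chosen bandwidths make the two biases cancel. The following example rules this out, because both biases have the same sign.

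Let $\cS=[0,1]^r$, and let $\chi$ be a $C^\infty$ probability density supported in $[1/4,3/4]^r$. Put $\ell_1(x)=3/2-x_1$ and $\ell_2(x)=1$. For $\theta\in(0,1/2)$, define $f$, $p$ and the regressions on $\cS$ by
\begin{equation}\label{eq:ex}
f(1-p)=\tfrac12,\qquad fp=\tfrac12\{(1-\theta)\chi+\theta\ell_s\},\qquad \mu_0(x)=-\cos x_1,\qquad\mu_1(x)=0.
\end{equation}
Let $X$ consist of $R$ and $k-r$ further bounded covariates, independent of $(R,W,Y(0),Y(1))$. Take any errors allowed by Assumption~\ref{a1}. This distribution belongs to $\cP_s$, and $f,p,\mu_0,\mu_1$ are infinitely differentiable on $\cS$.

\begin{theorem}\label{t2}
For each $r\ge2$, each $s\in\{1,2\}$ and each kernel satisfying Assumption~\ref{a3}, there are $\theta,c>0$ such that, for the distribution \eqref{eq:ex} and all large $N$,
\[
\Delta_1(h,g)=0\quad\text{and}\quad\Delta_0(h,g)\ge c\,\rho_N(h,g)\qquad\text{for all }h,g\in\cH_N.
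\]
\end{theorem}

\begin{table}[ht]
\centering
\caption{Best bias exponent $\alpha$, bandwidths attaining it, and critical dimension $r^*$.}
\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
Kernel & $\alpha$ & $g$ & $h_0=h_1$ & $r^*$ for $\cP_1$ & $r^*$ for $\cP_2$\\
\midrule
Lipschitz (L) & $(2+s)/(r+s)$ & $N^{-1/(r+s)}$ & $N^{-1/(r+s)}$ & 4 & 5\\
Uniform (U) & $2/r+s/(r+s)$ & $t_N$ & $N^{-1/(r+s)}$ & 5 & 7\\
\bottomrule
\end{tabular}
\end{table}

\begin{corollary}\label{c1}
Suppose that \eqref{eq:B} and Assumption~\ref{a3} hold, and take $\alpha$ and $r^*$ from Table~\ref{tab}.
\begin{itemize}
\item[(i)] With the bandwidths in Table~\ref{tab}, both estimators have error $O_p(N^{-1/2}+N^{-\alpha}\log^{6/r}N)$ at every distribution in $\cP_s$. They are efficient if $r\le r^*$.
\item[(ii)] Let $r>r^*$, take the distribution of Theorem~\ref{t2}, and let $g,h_0,h_1$ be arbitrary random elements of $\cH_N$. Then neither $\sqrt N(\widehat\tau-\tau)$ nor $\sqrt N(\widehat\tau_t-\tau_t)$ has a centered normal limit. If $\alpha<1/2$, there is $c>0$ such that both errors are below $-cN^{-\alpha}$ with probability tending to one.
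\end{itemize}
\end{corollary}

In part (ii), $\alpha<1/2$ in all cases except type (L) with $r=r^*+1$. In that case root-$N$ consistency is attainable, but a bias of the order of the standard error remains.

\begin{remark}
The example can be arranged so that SIR satisfies \eqref{eq:B}. Let the extra covariates have nonsingular covariance. Let $Y(1)$ have an independent symmetric sign, with $|Y(1)|\in\{1,\dots,r+1\}$ and $\Pr\{|Y(1)|=j\mid R=x\}=(1+x_j)/(2r+2)$ for $j\le r$. Among treated units, $\operatorname{Cov}(X)^{-1}\operatorname{Cov}\{X,\one(Y=\pm j)\}$ is then a positive multiple of the $j$th coordinate vector for $j\le r$. The population SIR matrix, with one slice for each value of $Y$, therefore has rank $r$ and the correct range. Its sample version is root-$N$ consistent, and normalizing the top $r\times r$ block of the estimated basis to the identity gives \eqref{eq:B}.
\end{remark}

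\begin{remark}
The role of the kernel is visible in Lemma~\ref{l2} below. The two leading parts of the own-observation bias are proportional to weighted integrals of
\[
K(u/g)\{1-K(u/h)\}\qquad\text{and}\qquad K(u/g)\{1-K(u/g)\}.
\]
A continuous kernel takes values strictly between $0$ and $1$, so the second function cannot vanish identically. For the uniform kernel with $g\le h$, both do. The error in Lemma~\ref{l2} is multiplicative, so these parts vanish to all orders in $1/(Ng^r)$. A first-order cancellation would not suffice, because $Ng^r=\log^3N$ in the second row of Table~\ref{tab}.
\end{remark}

\subsection{Comparison with a leave-one-out outcome regression}

Consider the estimators obtained by omitting $j=i$ from both sums in $\widehat\mu_{w,i}$, with $\widehat p_{w,i}$ unchanged.

\begin{theorem}\label{t3}
Under the conditions of Theorem~\ref{t1}, the modified estimators have the following properties.
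\begin{itemize}
\item[(i)] For either type of kernel, Theorem~\ref{t1} holds with $\omega_N(h,g)=h^2/(Ng^r)$. With $h_0=h_1=t_N$ and $g=N^{-1/(r+s)}$, the estimators are efficient on $\cP_1$ for $r\le5$ and on $\cP_2$ for $r\le7$.
\item[(ii)] For the uniform kernel and a common bandwidth $g=h_0=h_1\in\cH_N$, Theorems~\ref{t1} and~\ref{t2} hold with $\omega_N=0$. The best order of the bias is $(\log^3N/N)^{(2+s)/r}$, and the critical dimensions are again exactly $5$ and $7$.
\end{itemize}
\end{theorem}

In part (i) the outcome regressions are undersmoothed, whereas the second row of Table~\ref{tab} undersmooths the propensity score. Part (ii) shows that removing the own-observation bias altogether improves the order of the bias but gains no further dimension.

\section{Concluding Remarks}
\label{sec:end}

For the kernels used by \citet{ding} and bandwidths in $\cH_N$, efficiency of doubly robust kernel matching extends to four indices, or five under \eqref{eq:flat}. It extends no further, even with infinitely smooth regressions and known indices. Under \eqref{eq:flat}, the uniform kernel reaches seven. This equals the threshold known for double cross-fitting with two derivatives, and it is reached here with local averages and no splitting. Double cross-fitting with local polynomials, however, needs neither \eqref{eq:flat} nor a Lipschitz density.

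Our results do not cover signed higher-order kernels, index densities that approach zero, or bandwidths outside $\cH_N$. They are asymptotic, and we report no simulations. For $r=7$ and $s=2$, the exponent in the second row of Table~\ref{tab} exceeds $1/2$ by only $1/126$. The estimator of Theorem~\ref{t3}(ii) has the wider margin $1/14$.

\section*{Appendix}
\section*{A. Proofs of the Main Results}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Preliminary:}

Positive constants $c,C$ do not depend on $N$ or on the bandwidths. All order symbols are uniform over the bandwidths and over the integration variables. A probability is \emph{negligible} if it is $O(N^{-m})$ for every $m$.

Let $d(x)$ be the distance from $x$ to $\partial\cS$. We use two standard facts about convex bodies, valid for $0<t\le1$. A ball of radius $t$ centered in $\cS$ meets $\cS$ in volume at least $ct^r$. The set $\{d\le t\}$ has volume at most $Ct$.

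We also use the inequality of \citet{mcd}. If a function $F$ of $N$ independent variables changes by at most $\epsilon$ when one variable changes, then $\Pr(|F-EF|>y)\le2\exp\{-2y^2/(N\epsilon^2)\}$.

Fix an arm $w$. Write $T_i=\one(W_i=w)$, $\pi_i=p_w(R_i)$, $\mu=\mu_w$ and $h=h_w$. Extend $\mu$ to a bounded Lipschitz function on $\mathbb R^r$. Let
\[
\delta_N=(\log N/N)^{1/2},\qquad \Theta_N=\{B:\|B-B^*\|\le\delta_N\}\times\cH_N^2 .
\]
By \eqref{eq:B}, it suffices to work uniformly over $(B,h,g)\in\Theta_N$, with $U_i=B^\top X_i$ in place of $\widehat R_i$. Since $r\ge2$, we have $|U_i-R_i|\le C\delta_N=o(t_N)$. Put $K^t_{ij}=K\{(U_j-U_i)/t\}$ and
\[
D_i=\sum_jT_jK^h_{ij},\qquad \zeta_i=1-\frac{T_i}{\widehat p_{w,i}},\qquad e_i=\frac{\sum_jT_jK^h_{ij}\{\mu(U_j)-\mu(U_i)\}}{D_i},\qquad Q=\frac1N\sum_i\zeta_ie_i .
\]
For fixed $h$ and $g$, the quantity $Q$ is a function of the configuration $(U_i,T_i)_{i\le N}$. Always $|Q|\le CN$.

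Let $\widetilde K(u)=(1+|u|)K(u)$. Call a configuration \emph{regular} if, for $t=h$ and $t=g$,
\begin{equation}\label{eq:reg}
\sup_x\sum_j\widetilde K\{(U_j-x)/t\}\le C_0Nt^r,\qquad\min_i\sum_jT_jK^t_{ij}\ge c_0Nt^r .
\end{equation}

\begin{lemma}\label{l1}
For suitable $c_0$ and $C_0$, outside an event of negligible probability the sample is regular for all $(B,h,g)\in\Theta_N$. On regular configurations, $|\zeta_i|\le C$ and $|e_i|\le Ch$. If two regular configurations differ in $m$ units, their values of $Q$ differ by at most $Chm/N$.
\end{lemma}

\begin{proof}
Apply Chernoff's bound to balls with dyadic radii in $[ct_N,1]$ and centers in an $N^{-1}$-net of $\cS$. There are polynomially many such balls, and the expected counts are at least $c\log^3N$. So, outside an event of negligible probability, every ball of radius $t\in[ct_N,1]$ centered in $\cS$ contains at most $CNt^r$ of the $R_j$, and at least $cNt^r$ of those with $T_j=1$. Now $K\ge1/2$ near the origin, $\widetilde K$ decays exponentially, and $|U_i-R_i|=o(t_N)$. This gives \eqref{eq:reg}, from which the bounds on $\zeta_i$ and $e_i$ follow.

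Let two regular configurations differ on a set $I$ of $m$ units, and mark the second by primes. The terms with $i\in I$ contribute at most $Chm/N$ to $|Q-Q'|$. For $i\notin I$, put
\[
\sigma_i^t=\frac1{Nt^r}\sum_{l\in I}\left[\widetilde K\{(U_l-U_i)/t\}+\widetilde K\{(U'_l-U_i)/t\}\right].
\]
Comparing numerators and denominators gives $|e_i-e_i'|\le Ch\sigma_i^h$ and $|\zeta_i-\zeta_i'|\le C\sigma_i^g$. By \eqref{eq:reg}, $\sum_{i\notin I}\sigma_i^t\le Cm$.
\end{proof}

The next lemma computes $\Delta(h,g)$, the expectation of $Q$ when $B=B^*$. Let $a=fp_w$ and $b=f(1-p_w)$. These functions and $f$ are zero outside $\cS$. For $x\in\cS$, define
\[
K_v=K(v/h),\qquad L_v=K(v/g),\qquad a_t(x)=\int K(v/t)\,a(x+v)\,dv,
\]
and define $b_t$ in the same way. Then $ct^r\le a_t(x)\le Ct^r$. Further, put
\begin{align*}
q_x(v)&=\tfrac12\sum_{\pm}\{\mu(x\pm v)-\mu(x)\}\,a(x\pm v),\qquad\qquad \beta(x)=\frac1{a_h(x)}\int q_x(v)K_v\,dv,\\
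\gamma(x)&=b(x)-\frac{a(x)b_g(x)}{a_g(x)}=\frac{f(x)}{a_g(x)}\int L_u\{p_w(x+u)-p_w(x)\}f(x+u)\,du,\\
I_1(x)&=\frac1{a_g(x)}\int L_u(1-K_u)\,a(x+u)\,du,\qquad I_2(x)=\frac1{a_g(x)}\int L_u(1-L_u)\,a(x+u)\,du .
\end{align*}
Both $I_1$ and $I_2$ take values in $[0,1]$.

\begin{lemma}\label{l2}
We have $\Delta(h,g)=\Delta^{\rm own}+\Delta^{\rm sm}+O(N^{-3})$, where
\[
\Delta^{\rm own}=\int_{\cS}b(x)\int q_x(v)\lambda_x(v)\,dv\,dx,\qquad
\Delta^{\rm sm}=\int_{\cS}\gamma(x)\int q_x(v)\nu_x(v)\,dv\,dx .
\]
The functions $\lambda_x$ and $\nu_x$ depend on the distribution only through $a$, and
\begin{equation}\label{eq:lam}
\lambda_x(v)=\{1+o(1)\}\frac{K_v}{a_h(x)}\left\{\frac{I_1(x)}{Na_h(x)}+\frac{I_2(x)+L_v}{Na_g(x)}\right\},\qquad
\nu_x(v)=\{1+o(1)\}\frac{K_v}{a_h(x)} .
\end{equation}
\end{lemma}

\begin{proof}
By exchangeability, $\Delta(h,g)=E(\zeta_Ne_N)$. Condition on $R_N=x$. For $j<N$, put
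\[
\sK_j=T_jK_{R_j-x},\qquad\sL_j=T_jL_{R_j-x},\qquad\sM_j=\mu(R_j)-\mu(x).
\]
If $T_N=0$, then $\zeta_N=1$. We multiply $e_N$ by $\sum_l\sL_l/\sum_l\sL_l$, which equals one except with negligible probability. This puts the two cases in the same form:
\begin{equation}\label{eq:two}
\zeta_Ne_N=\begin{cases}\displaystyle\sum_{j,l}\frac{\sK_j\sM_j\,\sL_l}{(\sum\sK)(\sum\sL)}&\text{if }T_N=0,\\[5mm]
\displaystyle-\sum_{j\ne l}\frac{\sK_j\sM_j\,(1-T_l)L_{R_l-x}}{(1+\sum\sK)(1+\sum\sL)}&\text{if }T_N=1.\end{cases}
\end{equation}
All indices are less than $N$, and every summand is bounded by $C$.

For $n\in\{N-3,N-2\}$, let $(D,A)$ be the sum of $n$ independent copies of $(\sK_1,\sL_1)$. Let $\mathcal E$ be the event that $D$ and $A$ are within a factor $1\pm(\log N)^{-1/2}$ of their means $na_h$ and $na_g$. Chernoff's bound gives $\Pr(\mathcal E^c)\le4e^{-c\log^2N}$. For $y,z\in[0,2]$, define
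\[
G_n(y,z)=E\left[\frac{\one_{\mathcal E}}{(D+y)(A+z)}\right]=\frac{1+o(1)}{N^2a_ha_g}.
\]
We have the identity
\[
\frac1{(D+y)(A+z)}-\frac1{(D+y')(A+z')}=\frac{y'-y}{(D+y)(D+y')(A+z)}+\frac{z'-z}{(D+y')(A+z)(A+z')}.
\]
When $y\le y'\le2$ and $z\le z'\le2$, both terms on the right are nonnegative, and hence
\begin{equation}\label{eq:G}
G_n(y,z)-G_n(y',z')=\frac{1+o(1)}{N^2a_ha_g}\left\{\frac{y'-y}{Na_h}+\frac{z'-z}{Na_g}\right\}.
\end{equation}

In each summand of \eqref{eq:two}, insert the indicator of $\mathcal E$ for the units other than $j$, $l$ and $N$. The total cost is $O(N^{-3})$. Then integrate over $R_j=x+v$ and $R_l=x+u$. Write $\xi(v)=\{\mu(x+v)-\mu(x)\}a(x+v)$, $G=G_{N-3}$ and $N_2=(N-1)(N-2)$. The first line of \eqref{eq:two}, split into $j\ne l$ and $j=l$, has expectation
\[
N_2\iint\xi(v)K_vL_u\,G(K_v+K_u,L_v+L_u)\,a(x+u)\,du\,dv+(N-1)\int\xi(v)K_vL_v\,G_{N-2}(K_v,L_v)\,dv .
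\]
The second line has expectation
\[
-N_2\,b_g(x)\int\xi(v)K_v\,G(K_v+1,L_v+1)\,dv .
\]
Weight these by $b(x)$ and $a(x)$, respectively, and substitute $a(x)b_g(x)=\{b(x)-\gamma(x)\}a_g(x)$. The sum becomes $\int\xi(v)\{b(x)\lambda_x(v)+\gamma(x)\nu_x(v)\}\,dv$, where
\begin{align}
\lambda_x(v)&=N_2K_v\int L_u\{G(K_v+K_u,L_v+L_u)-G(K_v+1,L_v+1)\}\,a(x+u)\,du\notag\\
&\qquad+(N-1)K_vL_v\,G_{N-2}(K_v,L_v),\label{eq:exact}\\
\nu_x(v)&=N_2\,a_g(x)K_v\,G(K_v+1,L_v+1).\notag
\end{align}
Both functions are even in $v$, so $\xi$ may be replaced by its even part $q_x$. Since $K_u\le1$ and $L_u\le1$, Eq.~\eqref{eq:G} applies to the integrand in \eqref{eq:exact}. All terms are nonnegative, so the relative error survives integration. This gives \eqref{eq:lam}.
\end{proof}

\subsection*{Proof of Theorem \ref{t1}:}

\emph{Step 1: reduction to a grid.} Take a product grid of mesh $N^{-3}$ in $\Theta_N$, using the same grid for $h$ and $g$. It has at most $N^C$ points. On regular samples, the $i$th summand of $\widehat\psi_w$ is bounded by $C\max_j|Y_j|=O_p(\sqrt{\log N})$. It depends on $(B,h,g)$ only through the $i$th rows of the matrices $K^h$ and $K^g$. We claim that rounding to the grid changes $\widehat\psi_w$ by $O_p(\sqrt{\log N}/N)$, uniformly over $\Theta_N$.

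For type (L), each matrix entry changes by at most $CN^{-3}t_N^{-2}\le CN^{-2}$. The claim then follows from \eqref{eq:reg}.

For type (U), fix a grid point. Join $i\ne j$ by an edge if $|U_i-U_j|$ is within $CN^{-3}$ of $h$ or of $g$. Only such entries can change in rounding to this grid point. The density of $U_j$ is bounded, so an edge has probability at most $CN^{-3}$ given one endpoint. A graph with at least $2J$ non-isolated vertices contains a forest with $J$ edges. By removing leaves one at a time, we see that a given such forest is present with probability at most $(CN^{-3})^J$. There are at most $N^{2J}$ such forests. Take $J$ to be a large constant and use a union bound over the grid. With probability tending to one, fewer than $2J$ rows change in any rounding, and the claim follows.

We define $\Delta_w(h,g)$ as the value of $\Delta$ at the rounded bandwidths. Rounding changes $\rho_N$ by a factor $1+o(1)$. It therefore suffices to treat grid points.

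\emph{Step 2: linearization.} We have $\widehat\psi_w=N^{-1}\sum_jV_jY_j$, where
\[
V_j=\frac{T_j}{\widehat p_{w,j}}+T_j\sum_i\frac{\zeta_iK^h_{ij}}{D_i}.
\]
The definition of $Q$ gives $N^{-1}\sum_jV_j\mu(U_j)=N^{-1}\sum_j\mu(U_j)+Q$. Put $\varepsilon_j=Y_j(w)-\mu(R_j)$ and $\eta_j=\mu(R_j)-\mu(U_j)$, so that $|\eta_j|\le C\delta_N$. Then
\begin{equation}\label{eq:dec}
\widehat\psi_w=\frac1N\sum_j\left\{\mu(R_j)+\frac{T_j\varepsilon_j}{\pi_j}\right\}+Q+\frac1N\sum_j\left(V_j-\frac{T_j}{\pi_j}\right)(\varepsilon_j+\eta_j)+\frac1N\sum_j\left(\frac{T_j}{\pi_j}-1\right)\eta_j .
\end{equation}

Consider any polynomially many vectors $(c_j)$ that are functions of the covariates. By Hoeffding's inequality, with probability tending to one all of them satisfy
\begin{equation}\label{eq:H}
\Big|\sum_jc_j(T_j-\pi_j)\Big|\le C\Big(\log N\sum_jc_j^2\Big)^{1/2}.
\end{equation}
Taking $c_j=\eta_j/\pi_j$ shows that the last term of \eqref{eq:dec} is $O_p(\delta_N^2)$.

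Next take $c_j=K^t_{ij}$. By \eqref{eq:reg} and $Nt^r\ge\log^3N$,
\[
\sum_jT_jK^t_{ij}=\{1+O(1/\log N)\}\sum_j\pi_jK^t_{ij}.
\]
Since $p_w$ is Lipschitz and $g\le1/\log N$, it follows that $\widehat p_{w,i}=\pi_i+O(1/\log N)$. With $\overline D_i=\sum_j\pi_jK^h_{ij}$, we obtain
\[
V_j-\frac{T_j}{\pi_j}=T_j\sum_i\left(1-\frac{T_i}{\pi_i}\right)\frac{K^h_{ij}}{\overline D_i}+O(1/\log N)=O(1/\log N).
\]
The last equality uses \eqref{eq:H} with $c_i=K^h_{ij}/(\pi_i\overline D_i)$, for which $\sum_ic_i^2\le C/(Nh^r)$.

Given all covariates and treatments, the $V_j$ are fixed, and the $\varepsilon_j$ are independent, centered and sub-Gaussian. A union bound over the grid, together with $|\eta_j|\le C\delta_N$, shows that the third term of \eqref{eq:dec} is $O_p(\delta_N/\log N)=o_p(N^{-1/2})$.

\emph{Step 3: concentration of $Q$.} We use the extension device of \citet{combes}. For fixed $h,g$ and a configuration $\mathbf z$, let
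\[
\widetilde Q(\mathbf z)=\inf_{\mathbf z'\text{ regular}}\{Q(\mathbf z')+Ch\,d_H(\mathbf z,\mathbf z')/N\},
\]
where $d_H$ counts the units that differ. This function is universally measurable. By Lemma~\ref{l1}, it equals $Q$ on regular configurations, is bounded by $Ch$, and changes by at most $Ch/N$ when one unit changes. McDiarmid's inequality and a union bound give $Q-E\widetilde Q=O_p(h\delta_N)$, uniformly over the grid.

We now remove the dependence of $E\widetilde Q$ on $B$. Given $Z$, the vector $B^\top X$ is an affine image of $R$. The affine map moves points of $\cS$ by $O(\delta_N)$ and has Jacobian $1+O(\delta_N)$. The conditional subdensities of $R$ on $\{T=1\}$ and on $\{T=0\}$ are bounded and Lipschitz on $\cS$. So the map changes them by $O(\delta_N)$ outside a boundary layer of volume $O(\delta_N)$. Hence the laws of $(B^\top X,T)$ and $(R,T)$ are within $C\delta_N$ in total variation.

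Coupling the units one by one shows that $E\widetilde Q$ changes by at most $Ch\delta_N$ when $B$ is replaced by $B^*$. At $B^*$ it equals $\Delta(h,g)+O(N^{-3})$, by Lemma~\ref{l1} and $|Q|\le CN$. Since $h\delta_N\le(N\log N)^{-1/2}$, Eq.~\eqref{eq:dec} becomes
\[
\widehat\psi_w=\frac1N\sum_j\left\{\mu(R_j)+\frac{T_j\varepsilon_j}{\pi_j}\right\}+\Delta_w(h,g)+o_p(N^{-1/2}).
\]
Subtracting the two arms gives the expansion in (i). For (ii), substitute into $\widehat\tau_t-\tau_t=(\overline Y-\widehat\psi_0-\tau_t\overline W)/\overline W$ and use $\overline W\xrightarrow{p}E(W)$.

\emph{Step 4: the bias bound.} If $|v|<d(x)$, then $x\pm v\in\cS$. The linear terms in $q_x(v)$ then cancel up to $O(|v|^2)$, because $a$ is Lipschitz on $\cS$. For all $v$, Taylor's formula therefore gives
\begin{equation}\label{eq:q}
|q_x(v)|\le C|v|^2+C|\nabla\mu(x)|\,|v|\,\one\{|v|\ge d(x)\},\qquad\text{and so}\qquad\int_{\cS}|q_x(v)|\,dx\le C|v|^2 .
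\end{equation}

Let $\overline\lambda(v)=\sup_x|\lambda_x(v)|$. For both types of kernel, \eqref{eq:lam} gives $\overline\lambda(v)\le CK_v/\{Nh^r(h\wedge g)^r\}$. For type (U) with $g\le h$, we have $I_1=I_2=0$, and so $\overline\lambda(v)\le CL_v/(Nh^rg^r)$. In every case,
\begin{equation}\label{eq:mom}
\int|v|^2\,\overline\lambda(v)\,dv\le C\omega_N,\qquad\int|v|^3\,\overline\lambda(v)\,dv\le Ch\,\omega_N .
\end{equation}
By \eqref{eq:q} and \eqref{eq:mom}, $|\Delta^{\rm own}|\le C\omega_N$.

The first bound in \eqref{eq:q} also holds with $(p_w,f)$ in place of $(\mu,a)$. Using the exponential decay of $K$, we obtain
\begin{equation}\label{eq:layer}
\int|q_x(v)|\frac{K_v}{a_h(x)}\,dv\le Ch^2+Ch|\nabla\mu(x)|e^{-d(x)/(2h)},\qquad
|\gamma(x)|\le Cg^2+Cg|\nabla p(x)|e^{-d(x)/(2g)} .
\end{equation}
The bound on the volume of $\{d\le t\}$ gives $\int_{\cS}d(x)^me^{-d(x)/(2t)}dx\le Ct^{m+1}$ for $m=0,1$. Also $|\nabla\mu|\,|\nabla p|\le Cd^{\,s-1}$ on $\cS$. For $s=2$, this holds because the product is Lipschitz and vanishes on $\partial\cS$. Multiplying the bounds in \eqref{eq:layer} and integrating gives
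\begin{equation}\label{eq:sm}
\int_{\cS}|\gamma(x)|\int|q_x(v)|\frac{K_v}{a_h(x)}\,dv\,dx\le Ch^2g^2+Chg(h\wedge g)^s\le C(h\wedge g)^2(h\vee g)^s .
\end{equation}
This bounds $|\Delta^{\rm sm}|$. Finally, $\rho_N\ge t_N^4\ge N^{-2}$, so the remainder in Lemma~\ref{l2} is $o(\rho_N)$. \qed

\subsection*{Proof of Theorem \ref{t2}:}

Since $\mu_1=0$, we have $\Delta_1=0$. Take $w=0$. Then $a=1/2$ and $b=\{(1-\theta)\chi+\theta\ell_s\}/2$ on $\cS$. The functions $q_x$ and $\lambda_x$ do not depend on $\theta$. We bound the two terms of Lemma~\ref{l2} from below.

\emph{The own-observation term.} Let $x\in[1/4,3/4]^r$. For $|v|\le1/4$,
\[
q_x(v)=\tfrac12\cos x_1\,(1-\cos v_1).
\]
Hence $q_x(v)\ge cv_1^2-C|v|^3$ for all $v$. We claim that
\begin{equation}\label{eq:low}
\int v_1^2\,\lambda_x(v)\,dv\ge c\,\omega_N .
\end{equation}
Choose $C_1\ge1$ so that $a_h/a_g\le1/2$ whenever $g\ge C_1h$. All terms in \eqref{eq:lam} are nonnegative, so we may keep just one of them in each of the following cases.
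\begin{itemize}
\item If $g\ge C_1h$, then $I_1\ge1-a_h/a_g\ge1/2$. The $I_1$ term contributes at least $ch^2/(Nh^r)=c\,\omega_N$, for either type.
\item If $g<C_1h$ and $K$ is of type (L), then $I_2(x)\to\int K(1-K)/\int K>0$. The $I_2$ term contributes at least $ch^2/(Ng^r)\ge c\,\omega_N$.
\item If $g<C_1h$ and $K$ is of type (U), the $L_v$ term contributes at least $c(h\wedge g)^{r+2}/(Nh^rg^r)\ge c\,\omega_N$.
\end{itemize}
This proves \eqref{eq:low}. With \eqref{eq:mom}, it gives $\int q_x\lambda_x\,dv\ge c\,\omega_N$ on the support of $\chi$, for large $N$. By \eqref{eq:q} and \eqref{eq:mom}, the component $\theta\ell_s/2$ of $b$ contributes at most $C\theta\omega_N$ in absolute value. Therefore
\[
\Delta^{\rm own}\ge\{c(1-\theta)-C\theta\}\,\omega_N,
\]
with $c$ and $C$ free of $\theta$. Fix $\theta$ small enough that the factor in braces is positive.

\emph{The smoothing term.} Let
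\[
S_tF(x)=\frac{\int_{\cS}K\{(y-x)/t\}F(y)\,dy}{\int_{\cS}K\{(y-x)/t\}\,dy}.
\]
Since $a$ is constant on $\cS$, we have $\gamma=b-S_gb$ and $\beta=S_h\mu-\mu$. By \eqref{eq:lam} and \eqref{eq:sm},
\[
\Delta^{\rm sm}=\int_{\cS}\gamma\beta+o\{(h\wedge g)^2(h\vee g)^s\}.
\]
It remains to prove that
\begin{equation}\label{eq:goal}
\int_{\cS}\gamma\beta\ge c\,(h\wedge g)^2(h\vee g)^s .
\end{equation}

Put $\kappa_j=\int u_j^2K(u)\,du/\int K>0$. The support of $\chi$ lies in the interior of $\cS$, and $K$ is even in each coordinate. So Taylor's formula gives
\[
\frac{\chi-S_g\chi}{g^2}\to-\frac12\sum_j\kappa_j\partial_j^2\chi\ \text{ uniformly on }\cS,\qquad
\frac{\beta}{h^2}\to\frac{\kappa_1}2\cos x_1\ \text{ uniformly on }[1/4,3/4]^r .
\]
By \eqref{eq:q}, $\int_{\cS}|\beta|\le Ch^2$. Integrating by parts twice, we obtain
\begin{equation}\label{eq:int}
\frac1{h^2g^2}\int_{\cS}(\chi-S_g\chi)\,\beta\ \longrightarrow\ \frac{\kappa_1^2}4\int\chi(x)\cos x_1\,dx>0 .
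\end{equation}
For $s=2$, we have $\ell_2-S_g\ell_2=0$, so \eqref{eq:int} proves \eqref{eq:goal}.

For $s=1$, define
\[
m_t(x)=\frac{\int v_1K(v/t)\,\one(x+v\in\cS)\,dv}{\int K(v/t)\,\one(x+v\in\cS)\,dv}.
\]
Then $\ell_1-S_g\ell_1=m_g$ and $\beta=m_h\sin x_1+O(h^2)$. As in \eqref{eq:q}, $\int_{\cS}|m_g|\le Cg^2$. Together with \eqref{eq:int}, these facts give
\[
\int_{\cS}\gamma\beta=\frac\theta2\int_{\cS}m_g(x)\,m_h(x)\sin x_1\,dx+O(h^2g^2).
\]
In the numerator of $m_t$, the variable $v_1$ ranges over $[-x_1,1-x_1]$, and the symmetric part of this interval contributes zero. Thus $m_t\ge0$ when $x_1\le1/2$ and $m_t\le0$ when $x_1\ge1/2$, for every $t$. The integrand above is therefore nonnegative.

Choose $c_1>0$ with $K\ge1/2$ on $[-2c_1,2c_1]^r$. Consider the set where $1-x_1\le c_1(h\wedge g)$ and $x_2,\dots,x_r\in[1/4,3/4]$. On this set, for $t\in\{h,g\}$, the uncancelled range of $v_1$ contains $(-2c_1t,-c_1t)$, so $m_t(x)\le-ct$. The set has volume $c(h\wedge g)$. Hence the integral is at least $chg(h\wedge g)=c(h\wedge g)^2(h\vee g)$. This dominates $O(h^2g^2)$ and proves \eqref{eq:goal}. \qed

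\subsection*{Proof of Corollary \ref{c1}:}

Put $t=h\wedge g$. For type (L),
\[
\rho_N\ge t^{2+s}+t^{2-r}/N\ge N^{-(2+s)/(r+s)}.
\]
Here we use the first term when $t\ge N^{-1/(r+s)}$ and the second otherwise. For type (U),
\[
\rho_N\ge t^2\{h^s+1/(Nh^r)\}\ge t_N^2\,N^{-s/(r+s)}=N^{-\alpha}\log^{6/r}N .
\]
The bandwidths in Table~\ref{tab} attain these bounds up to a factor of two.

Both exponents $\alpha$ decrease in $r$. For type (L), $\alpha=1/2$ at $r=4+s$. For type (U) with $s=1$, we have $\alpha=17/30$ at $r=5$ and $\alpha=10/21$ at $r=6$. With $s=2$, we have $\alpha=32/63$ at $r=7$ and $\alpha=9/20$ at $r=8$. So $\alpha>1/2$ exactly when $r\le r^*$. Part (i) follows from Theorem~\ref{t1} and the central limit theorem.

For part (ii), Theorems~\ref{t1} and~\ref{t2} give, simultaneously for all bandwidths in $\cH_N$,
\[
\sqrt N(\widehat\tau-\tau)\le N^{-1/2}\sum_i\phi_i-cN^{1/2-\alpha}+o_p(1).
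\]
Since $\alpha\le1/2$, this implies $\liminf\Pr(\widehat\tau<\tau-c'N^{-1/2})>1/2$ for any $c'\in(0,c)$, which excludes a centered normal limit. If $\alpha<1/2$, the second term dominates. The same argument applies to $\widehat\tau_t$, because $\overline W\le1$. \qed

\subsection*{Proof of Theorem \ref{t3} (i):}

The modification sets $K^h_{ii}=0$. This changes the sums in \eqref{eq:reg} by at most one, so Lemma~\ref{l1} and Steps 1--3 apply as before.

In \eqref{eq:two}, the first line is unchanged, and $1+\sum\sK$ becomes $\sum\sK$ in the second line. Thus $G(K_v+1,L_v+1)$ becomes $G(K_v,L_v+1)$ in both $\lambda_x$ and $\nu_x$. The formula for $\nu_x$ in \eqref{eq:lam} still holds. Applying \eqref{eq:G} to each argument in turn gives
\[
|G(K_v+K_u,L_v+L_u)-G(K_v,L_v+1)|\le\frac C{N^2a_ha_g}\left\{\frac{K_u}{Na_h}+\frac1{Na_g}\right\}.
\]
Since $\int L_uK_u\,a(x+u)\,du\le a_h(x)$, Eq.~\eqref{eq:exact} yields $\overline\lambda(v)\le CK_v/(Nh^rg^r)$. Step 4 then gives $|\Delta^{\rm own}|\le Ch^2/(Ng^r)$ and the same bound on $\Delta^{\rm sm}$ as before.

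At $h=t_N$ and $g=N^{-1/(r+s)}$, the bias is $O\{t_N^2N^{-s/(r+s)}\}$. This is the order found for type (U) in Corollary~\ref{c1}. \qed

\subsection*{Proof of Theorem \ref{t3} (ii):}

Steps 1--3 hold as in part (i), so it remains to compute $\Delta(h,h)$. Condition on $R_N=x$. Among the other units within distance $h$ of $x$, let $n_a$ have $T_j=1$ and let $n_b$ have $T_j=0$. Given these counts, with $n_a\ge1$, the quantity $e_N$ is an average of $n_a$ variables with mean $\beta(x)$. The event $n_a=0$ has negligible probability.

We have $\zeta_N=1$ if $T_N=0$, and $\zeta_N=-n_b/(1+n_a)$ if $T_N=1$. The classical formula for the reciprocal moment of a binomial variable gives
\[
E\left(\frac{n_b}{1+n_a}\right)=(N-1)\,b_h\,E\left\{\frac1{1+\operatorname{Bin}(N-2,a_h)}\right\}=\frac{b_h}{a_h}\{1-(1-a_h)^{N-1}\}.
\]
Therefore
\[
\Delta(h,h)=\int_{\cS}\left(b-\frac{ab_h}{a_h}\right)\beta+O(N^{-3})=\int_{\cS}\gamma\beta+O(N^{-3}).
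\]
By \eqref{eq:sm}, this is $O(h^{2+s})$. By \eqref{eq:goal}, it is at least $ch^{2+s}$ for the distribution \eqref{eq:ex} with $w=0$.

The smallest order is attained at $h=t_N$. Finally, $\sqrt N\,t_N^{2+s}$ tends to zero if $r\le3+2s$ and to infinity otherwise. The conclusion follows as in Corollary~\ref{c1}. \qed

\end{document}
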